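# A Short Proof for the Symmetric Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Dikshtein and Shamai on the Information Bottleneck for an $n$-input channel whose input symmetry group is transitive and of order $n$. For the input distributions and rates generated by a minimizer of an entropy Lagrangian, the theorem asserts that an additive test channel is optimal. We derive it from the fact that an average is at least a minimum, with no convex envelope, duality theorem or cardinality bound. The addition is that of the symmetry group, and it is addition modulo $n$ when the group is cyclic. The rate is the one used in the original proof. The printed statement differs on these two points, and we show by example that both corrections are necessary.

## I. Introduction

A source $\mathsf X$ with $n$ values and distribution $\mathbf q$ is sent through a channel $T$, whose output $\mathsf Y$ has $m$ values. The Information Bottleneck (IB) function [1] is

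$$
R_T(\mathbf q,C)\triangleq\max\{I(\mathsf Y;\mathsf W):\ \mathsf Y\to\mathsf X\to\mathsf W,\ \ I(\mathsf X;\mathsf W)\le C\}. \tag{1}
$$

Dikshtein and Shamai [2, Theorem 2] solved (1) for a class of input symmetric channels and a family of pairs $(\mathbf q,C)$. In their solution, $\mathsf X$ is obtained from $\mathsf W$ by adding independent noise.

Their proof rests on the conditional entropy bound of Witsenhausen and Wyner [3]. It rewrites (1) in terms of that bound and invokes [3, Theorem 4.1], which represents the bound through the lower convex envelope of a Lagrangian. It then evaluates the envelope on the convex hull of an orbit.

Related results have also been obtained by convex analysis. Xie, Courtade and Wesel [4] extended the duality of [3] to degraded broadcast channels, including input symmetric channels and channels defined by a group operation. Benger, Asoodeh and Chen [5] determined the whole IB curve of a Hamming channel with uniform input. They used a concave envelope, Jensen's inequality and the concavity of (1). They also showed that for $n\ge3$ and nondegenerate noise, small positive rates require $n+1$ values of $\mathsf W$. Additive test channels are therefore not optimal at every rate.

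Here we show that the theorem of [2] needs none of this convex analysis. Such tools serve to produce a Lagrange multiplier for a prescribed rate, but the hypothesis of the theorem already supplies one. Once it is used directly, the converse is the single line (7) below, and achievability is a substitution. The argument works for any group of input symmetries, and it describes all optimal test channels when the multiplier is positive.

The principle behind it is classical. It is the sufficiency of Lagrange multipliers, as in Everett [6], which is also the elementary direction of the duality in [3]. Averaging a pointwise bound over posteriors appears in [5], and in Tang and Chen [7, Section 4.2], where the bound comes from a separating hyperplane. The test channel built from an orbit is taken from [2]–[4]. Our contribution is the reduction of the proof to this one step, together with two examples that settle the correct form of the statement.

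## II. Notations and Basic Properties

Logarithms are to base 2. We write $\Delta_n$ for the set of probability vectors of length $n$, $\mathbf u_n$ for the uniform vector, $\mathbf e_\alpha$ for the point mass at $\alpha$, and $h_n$ for entropy on $\Delta_n$. The channel is the $m\times n$ matrix $T_{ij}=\mathsf P(\mathsf Y=i\mid\mathsf X=j)$, and the Lagrangian is

$$
\phi(\mathbf p,\lambda)\triangleq h_m(T\mathbf p)-\lambda h_n(\mathbf p).
$$

It is continuous in $\mathbf p$, so it attains its minimum on $\Delta_n$.

For a Markov chain $\mathsf Y\to\mathsf X\to\mathsf W$, with $\mathsf W$ on any alphabet, let $\mathbf p_{\mathsf W}$ be the posterior distribution of $\mathsf X$ given $\mathsf W$. The posterior of $\mathsf Y$ is then $T\mathbf p_{\mathsf W}$. Thus $H(\mathsf X|\mathsf W)=\mathbb E\,h_n(\mathbf p_{\mathsf W})$ and $H(\mathsf Y|\mathsf W)=\mathbb E\,h_m(T\mathbf p_{\mathsf W})$, which gives

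$$
H(\mathsf Y|\mathsf W)=\mathbb E\,\phi(\mathbf p_{\mathsf W},\lambda)+\lambda H(\mathsf X|\mathsf W). \tag{2}
$$

## III. The Symmetric Information Bottleneck

We first recall the notion of symmetry from [3].

**Definition 1.** An $n\times n$ permutation matrix $G$ is an *input symmetry* of $T$ if $TG=\Pi T$ for some permutation matrix $\Pi$. The input symmetries form a group $\mathscr G_i$. The channel is *input symmetric* if $\mathscr G_i$ is transitive on the inputs.

A transitive group $\mathscr H$ of order $n$ defines an addition on the inputs. The map $G\mapsto G\mathbf e_1$ from $\mathscr H$ to the $n$ point masses is onto, hence bijective. Index $\mathscr H$ so that $G_\alpha\mathbf e_1=\mathbf e_\alpha$, and define $\oplus$ by $G_{\alpha\oplus\beta}=G_\alpha G_\beta$. This is a group law, not necessarily commutative, and

$$
G_\alpha\mathbf e_\beta=G_\alpha G_\beta\mathbf e_1=\mathbf e_{\alpha\oplus\beta}. \tag{3}
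$$

If $\mathscr H$ is cyclic with generator $G$, giving the input $G^j\mathbf e_1$ the label $j$ turns $\oplus$ into addition modulo $n$.

Next we specify the pairs $(\mathbf q,C)$ that the theorem covers.

**Definition 2.** Let $\mathscr H=\{G_1,\dots,G_k\}$ be a subgroup of $\mathscr G_i$. The set $\mathcal Q$ consists of the pairs

$$
\mathbf q=\sum_{\alpha=1}^k w_\alpha G_\alpha\mathbf p^*,\qquad C=h_n(\mathbf q)-h_n(\mathbf p^*), \tag{4}
$$

where $\mathbf w\in\Delta_k$ and $\mathbf p^*$ minimizes $\phi(\cdot,\lambda)$ over $\Delta_n$ for some $\lambda\ge0$.

We can now state the main result.

**Theorem 1.** *Let $T$ be a stochastic matrix and $\mathscr H$ a subgroup of $\mathscr G_i$. Let $(\mathbf q,C)\in\mathcal Q$ be given by $\lambda$, $\mathbf p^*$ and $\mathbf w$ as in (4).*

1. *The variable $\mathsf W^*$ with distribution $\mathbf w$ and posteriors $G_\alpha\mathbf p^*$ is optimal in (1), and*
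$$
R_T(\mathbf q,C)=h_m(T\mathbf q)-h_m(T\mathbf p^*). \tag{5}
$$
2. *If $\mathscr H$ is transitive and of order $n$, then $\mathsf X=\mathsf W^*\oplus\mathsf V$, where $\mathsf V\sim\mathbf p^*$ is independent of $\mathsf W^*$.*
3. *If $\lambda>0$, a variable $\mathsf W$ with $\mathsf Y\to\mathsf X\to\mathsf W$ is optimal if and only if $I(\mathsf X;\mathsf W)=C$ and $\mathbf p_{\mathsf W}$ minimizes $\phi(\cdot,\lambda)$ almost surely.*

The proof is given in Appendix A, which uses only (2) and (3).

**Remark 1.** Theorem 2 of [2] is the case in which $\mathscr H=\mathscr G_i$ is transitive of order $n$ and $\lambda\in[0,1]$. Its printed statement needs two corrections.

- It calls the test channel modulo-additive without assuming that $\mathscr G_i$ is cyclic. The channel constructed in its proof is the one in part 2.
- It prints the rate as $C=1-h_n(\mathbf p^*)$. Its proof works at $H(\mathsf X|\mathsf W)=h_n(\mathbf p^*)$, which is the rate in (4).

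Propositions 1 and 2 below show that the statement is false if either correction is omitted.

**Remark 2.** In the setting of part 2, suppose that $\lambda>0$ and that $\mathbf p^*$ is the only minimizer up to $\mathscr H$. By part 3, the posteriors of every optimal $\mathsf W$ are among the $G_\alpha\mathbf p^*$. So every optimal test channel is additive, after values of $\mathsf W$ with equal posteriors are merged and relabeled. Some such hypothesis is needed, since for $T=I_2$ every $\mathsf W$ with $I(\mathsf X;\mathsf W)=C$ is optimal.

When $\mathscr H$ is transitive of order $n$, (3) gives

$$
\frac1n\sum_{\alpha=1}^nG_\alpha\mathbf p=\mathbf u_n\qquad\text{for all }\mathbf p\in\Delta_n. \tag{6}
$$

Taking $\mathbf w=\mathbf u_n$ in Theorem 1 therefore yields the following.

**Corollary 1.** *Let $\mathscr G_i$ contain a transitive subgroup of order $n$, and let $\mathsf X$ be uniform. Let $\mathbf p^*$ minimize $\phi(\cdot,\lambda)$ for some $\lambda\ge0$. At the rate $C=\log n-h_n(\mathbf p^*)$, the additive test channel with uniform $\mathsf W$ and noise distribution $\mathbf p^*$ is optimal.*

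A circulant matrix commutes with the cyclic shifts, so these may serve as $\mathscr H$. This also covers Hamming channels, whose full symmetry group has order $n!$.

**Corollary 2.** *Let $T$ be circulant and let $\mathscr H$ be the group of cyclic shifts. For every $(\mathbf q,C)\in\mathcal Q$, a test channel $\mathsf X=\mathsf W+\mathsf V \pmod n$ with $\mathsf V$ independent of $\mathsf W$ is optimal.*

### A. Examples

The two examples justify Remark 1 and play no part in the proof of Theorem 1. Let $\mathsf X=(\mathsf X_1,\mathsf X_2)$ be a pair of bits, and put $\mathsf X_3=\mathsf X_1+\mathsf X_2$, with bits added modulo 2. Consider the channel

$$
\mathsf Y=(\mathsf J,\ \mathsf X_{\mathsf J}+\mathsf Z),
$$

where $\mathsf X,\mathsf J,\mathsf Z$ are independent, $\mathsf P(\mathsf J=j)=a_j$ with $a_1>a_2>a_3\ge0$, and $\mathsf Z$ is a bit with $\mathsf P(\mathsf Z=1)=\delta<1/2$.

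Row $(j,y)$ of $T$ equals $a_j(1-\delta)$ on $\{x_j=y\}$ and $a_j\delta$ elsewhere. Translations of $\mathbb Z_2^2$ permute these rows. Conversely, since the $a_j$ are distinct, an input symmetry preserves the partition by $x_1$ and the partition by $x_2$, so it is a translation. Hence $\mathscr G_i\cong\mathbb Z_2^2$ is transitive and of order exactly $n=4$.

*1) The group law.* In the first example, $\oplus$ cannot be replaced by addition modulo $n$.

**Proposition 1.** *Let $\mathbf a=(2/3,1/3,0)$, $\delta=1/4$ and $0<\lambda<1/12$. Let $\mathbf p^*$ minimize $\phi(\cdot,\lambda)$, and take $(\mathbf q,C)=(\mathbf u_4,\,2-h_4(\mathbf p^*))\in\mathcal Q$. However the inputs are labeled by $\mathbb Z_4$, no test channel $\mathsf X=\mathsf W+\mathsf V\pmod 4$ with $\mathsf V$ independent of $\mathsf W$ is optimal.*

The proof is in Appendix B.

*2) The rate.* In the second example, additive test channels fail at every intermediate rate. The mechanism is the time sharing found in [5] for Hamming channels.

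**Proposition 2.** *Let $\mathbf a=(5,4,3)/12$ and $\delta=0$. The minimizers of $\phi(\cdot,1/2)$ are $\mathbf u_4$ and the point masses, and $R_T(\mathbf u_4,C)=C/2$ for $0\le C\le2$. For uniform $\mathsf X$ and $0<C<2$, no additive test channel is optimal, under any group law on the inputs.*

The proof is in Appendix C. With $\mathbf p^*$ a point mass and $\mathbf w$ uniform, the printed formula $C=1-h_n(\mathbf p^*)$ gives the pair $(\mathbf u_4,1)$, where the conclusion fails. The example also rules out the extension of Corollary 1 to all rates, which is stated in [2, Corollary 3.1].

## IV. The Symmetric Privacy Funnel

The Privacy Funnel asks for the minimum of $I(\mathsf Y;\mathsf W)$ over Markov chains $\mathsf Y\to\mathsf X\to\mathsf W$ with $I(\mathsf X;\mathsf W)=C$. Bounding the average in (2) by a maximum gives the companion result [2, Theorem 4].

**Theorem 2.** *Let $\mathscr G_i$ contain a transitive subgroup $\{G_1,\dots,G_n\}$ of order $n$, and let $\mathsf X$ be uniform. Suppose that $\phi(\cdot,\lambda^*)$ is maximized both at $\mathbf u_n$ and at some $\mathbf p^*\ne\mathbf u_n$. Put $C^*=\log n-h_n(\mathbf p^*)$. For $0\le C\le C^*$, the value of the Privacy Funnel is*

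$$
\lambda^*C=C\cdot\frac{h_m(T\mathbf u_n)-h_m(T\mathbf p^*)}{\log n-h_n(\mathbf p^*)}.
$$

*It is attained by the posteriors $G_1\mathbf p^*,\dots,G_n\mathbf p^*$, each of weight $C/(nC^*)$, together with $\mathbf u_n$, of weight $1-C/C^*$.*

In [2] the term $h_m(T\mathbf u_n)$ is written as $\log n$, which is its value when $T$ is doubly stochastic. The proof is in Appendix D.

## V. Outlook

The proof of optimality in Theorem 1 uses only the invariance of $h_n(\mathbf p)$ and $h_m(T\mathbf p)$ under $\mathscr H$. It does not even use the concavity of entropy. It therefore applies equally when one invariant function of the posterior is minimized on average, subject to a lower bound on the average of another. It does not locate $\mathbf p^*$, and it makes no claim outside $\mathcal Q$. The general theory of [3] remains the appropriate tool there.

## Appendix

### A. Proof of the main result

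By (4), the constraint $I(\mathsf X;\mathsf W)\le C$ reads $H(\mathsf X|\mathsf W)\ge h_n(\mathbf p^*)$. Since $\mathbf p^*$ minimizes $\phi(\cdot,\lambda)$ and $\lambda\ge0$, every feasible $\mathsf W$ satisfies

$$
H(\mathsf Y|\mathsf W)=\mathbb E\,\phi(\mathbf p_{\mathsf W},\lambda)+\lambda H(\mathsf X|\mathsf W)\ \ge\ \phi(\mathbf p^*,\lambda)+\lambda h_n(\mathbf p^*)=h_m(T\mathbf p^*). \tag{7}
$$

Now draw $\mathsf W^*\sim\mathbf w$. Given $\mathsf W^*=\alpha$, draw $\mathsf X\sim G_\alpha\mathbf p^*$ and send it through $T$. Then $\mathsf X\sim\mathbf q$ by (4). The posteriors $G_\alpha\mathbf p^*$ and $TG_\alpha\mathbf p^*=\Pi_\alpha T\mathbf p^*$ are rearrangements of $\mathbf p^*$ and $T\mathbf p^*$, so

$$
H(\mathsf X|\mathsf W^*)=h_n(\mathbf p^*),\qquad H(\mathsf Y|\mathsf W^*)=h_m(T\mathbf p^*).
$$

Thus $\mathsf W^*$ is feasible and attains (7). As $H(\mathsf Y)=h_m(T\mathbf q)$, part 1 follows.

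For part 2, define $\mathsf V$ by $\mathsf X=\mathsf W^*\oplus\mathsf V$. By (3), $\mathsf P(\mathsf V=\beta\mid\mathsf W^*=\alpha)=(G_\alpha\mathbf p^*)_{\alpha\oplus\beta}=p^*_\beta$, which does not depend on $\alpha$.

For part 3, a feasible $\mathsf W$ is optimal exactly when both terms in (7) meet their lower bounds. For $\lambda>0$, these are the two stated conditions. ∎

### B. Proof of Proposition 1

Let $h$ be the binary entropy function, and put $g(s)=h(1/4+s/2)$ and $f_j=a_jg-\lambda h$. For $\mathsf X\sim\mathbf p$ with $s_j=\mathsf P(\mathsf X_j=1)$,

$$
\phi(\mathbf p,\lambda)=H(\mathsf J)+f_1(s_1)+f_2(s_2)+\lambda I(\mathsf X_1;\mathsf X_2).
$$

So under any minimizer, $\mathsf X_1$ and $\mathsf X_2$ are independent and $s_j$ minimizes $f_j$ for $j=1,2$. By symmetry, $t_j=\min(s_j,1-s_j)$ also minimizes $f_j$.

We have $f_j'(0^+)=-\infty$ and $f_j''(1/2)=(a_j/4-\lambda)h''(1/2)<0$. Hence $0<t_j<1/2$ and $a_jg'(t_j)=\lambda h'(t_j)>0$. As $a_1\ne a_2$, this forces $t_1\ne t_2$. Adding the inequalities $f_1(t_1)\le f_1(t_2)$ and $f_2(t_2)\le f_2(t_1)$ gives $g(t_1)\le g(t_2)$. Since $g$ is strictly increasing on $[0,1/2]$, we get $t_1<t_2$. Under every minimizer, the biases $b_j=|\mathbb E(-1)^{\mathsf X_j}|$ therefore satisfy

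$$
1>b_1>b_2>b_3=b_1b_2>0. \tag{8}
$$

Label the inputs by $\mathbb Z_4$. In some order, the three bits $\mathsf X_j$ correspond to the partitions $02|13$, $01|23$ and $03|12$. An odd shift exchanges the last two partitions, and hence two of the biases. By (8), an odd shift of a minimizer is never a minimizer.

Suppose that $\mathsf X=\mathsf W+\mathsf V\pmod4$ is optimal. Its posteriors are shifts of one vector, and they are minimizers by part 3 of Theorem 1. So the values of $\mathsf W$ of positive probability all have the same parity. All posteriors then give the set $\{0,2\}$ the same probability, which differs from $1/2$ by (8). This contradicts $\mathsf X\sim\mathbf u_4$. ∎

### C. Proof of Proposition 2

Any two of the three bits determine $\mathsf X$. Therefore, for $\mathsf X\sim\mathbf p$,

$$
\begin{aligned}
\phi(\mathbf p,\tfrac12)&=H(\mathsf J)+\tfrac1{12}\big[5H(\mathsf X_1)+4H(\mathsf X_2)+3H(\mathsf X_3)-6H(\mathsf X)\big]\\
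&=H(\mathsf J)+\tfrac1{12}\big[3I(\mathsf X_1;\mathsf X_2)+2I(\mathsf X_1;\mathsf X_3)+I(\mathsf X_2;\mathsf X_3)\big].
\end{aligned}
$$

The minimum is $H(\mathsf J)$, attained exactly when the bits are pairwise independent. This means that each $\mu_j=\mathbb E(-1)^{\mathsf X_j}$ is the product of the other two. If one $\mu_j$ vanishes, then all do, and $\mathbf p=\mathbf u_4$. Otherwise, multiplying the three equations gives $\mu_1\mu_2\mu_3=1$, so $\mathbf p$ is a point mass. Conversely, both kinds of distribution make the bits pairwise independent.

For uniform $\mathsf X$ we have $H(\mathsf Y)=H(\mathsf J)+1$. By (2), every feasible $\mathsf W$ satisfies

$$
H(\mathsf Y|\mathsf W)\ge H(\mathsf J)+\tfrac12(2-C)=H(\mathsf Y)-C/2.
$$

Equality holds exactly when $I(\mathsf X;\mathsf W)=C$ and almost every posterior is uniform or a point mass. It is attained by revealing $\mathsf X$ with probability $C/2$ and erasing it otherwise. All posteriors of an additive test channel have the same entropy, so such a channel can attain equality only if $C\in\{0,2\}$. ∎

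### D. Proof of Theorem 2

If $I(\mathsf X;\mathsf W)=C$, then (2) gives

$$
H(\mathsf Y|\mathsf W)\le\phi(\mathbf u_n,\lambda^*)+\lambda^*(\log n-C)=H(\mathsf Y)-\lambda^*C,
$$

with equality when every posterior maximizes $\phi(\cdot,\lambda^*)$. The stated posteriors do so, because input symmetries preserve $\phi$. With the stated weights, their mean is $\mathbf u_n$ by (6), and their mean entropy is $\log n-C$. Hence the minimum is $\lambda^*C$. Solving $\phi(\mathbf u_n,\lambda^*)=\phi(\mathbf p^*,\lambda^*)$ for $\lambda^*$ gives the displayed ratio. ∎
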